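# The Minimax Cost of Unspecified Link Formation in Regression with Multilayered Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An exogenous network layer supplies instruments for the linear-in-means model, and inference based on them is meant to need no model of how the endogenous layer forms. This paper determines how far that holds in one large network. The setting has independent homoskedastic errors, bounded covariates with enough variation, a fixed number $q$ of bounded and strong excluded instruments, and links that may be directed. The answer turns on *influence*, the total change in peer averages when one agent's private shocks are redrawn. If influence is $o(\sqrt n)$, the two-stage least squares $t$-ratio is asymptotically standard normal. If it may be of order $\sqrt n$, no estimator of the peer effect attains the usual variance uniformly. If it may be of larger order, the asymptotic minimax mean squared error is exactly $q$ times the usual variance, and the normal critical value must give way to the square root of a $\chi^2_q$ quantile. The lower bounds use normal errors and networks in which each agent names at most one peer.

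*Keywords:* Instrumental Variables; Linear-in-Means Models; Multiplex Networks; Equilibrium Selection; Minimax Lower Bounds

*JEL codes:* C12, C21, C26, C31

## 1 Introduction

People choose their peers, and this makes the effect of those peers hard to measure. The usual framework is the linear-in-means model

$$y=\alpha\iota+\beta Wy+WX\delta+X\gamma+v. \tag{1.1}$$

Here $y$ holds the outcomes of $n$ agents, $\iota$ is a vector of ones, $X$ holds $k\ge1$ covariates, and the adjacency matrix $W$ may depend on the errors $v$. The parameter of interest is the peer effect $\beta$.

Estrada, Huynh, Jacho-Chávez and Sánchez-Aragón (2026), henceforth EHJS, build instruments from a second, exogenous layer $W_0$. They propose a Generalized Three-Stage Least Squares (G3SLS) estimator with a normal limit, and they stress that link formation need not be described. Their limit theorem, however, assumes first-stage errors that are independent across agents and independent of $v$. This excludes networks whose overall shape responds to the agents' shocks, as can happen when one of several equilibria is selected.

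This paper asks how much of that response the usual standard errors can tolerate, and what is achievable beyond that point. It assumes independent homoskedastic errors, bounded and sufficiently varied covariates, and a fixed list of $q$ bounded excluded instruments. The realized first stage is required to be strong, in the sense that its singular values are bounded and exceed a small constant. Directed links are allowed. Let $b_n$ bound the total change in peer averages caused by one agent. The asymptotic minimax mean squared error for $\beta$, in units of the two-stage least squares (2SLS) variance, is as follows.

| Permitted influence $b_n\to\infty$ | Minimax risk |
|---|---|
| $b_n/\sqrt n\to0$ | $1$ |
| $\liminf b_n/\sqrt n>0$ | greater than $1$ |
| $b_n/\sqrt n\to\infty$ | $q$ |

For the instruments $W_0X$ and $W_0^2X$ of EHJS, the last entry is $2k$. The mechanism is that link formation determines which combination of instruments is relevant. If it does so after the errors are realized, it has the effect of a specification search. The lower bounds show that no estimator can undo this search.

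The results relate to work on inference without a formation model. Chan et al. (2024) obtain normal limits for the same kind of instruments under weak network dependence. Kuersteiner and Prucha (2020) assume that sample moments converge, to limits that may depend on common shocks. Both give sufficient conditions, in models that are more general in other respects. In contrast, this paper gives a sharp threshold and the optimal risk on each side of it. The loss here is also unrelated to the collinearity and weak instruments studied by Hayes and Levin (2024) and Wang and Jadbabaie (2025).

The upper bounds rest on known ideas: the simultaneous intervals of Scheffé (1953), their use after model selection by Berk et al. (2013), and the Efron–Stein inequality. Dufour and Taamouti (2007) emphasize that Anderson–Rubin methods need no correct first stage. Epstein, Kaido and Seo (2016) allow arbitrary equilibrium selection, and Leung and Moon (2019) obtain normal limits by restricting how shocks spread through a network.

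The closest lower bound is that of Khamaru et al. (2021); see also Lin et al. (2023). For $d$ sequentially chosen regressors, they show that the normalized risk for one coefficient can be of order $d\log n$. The same type of loss is used below. What is new is the exact constant for instrumental variables, its attainment by an explicit network formation rule, and the $\sqrt n$ threshold.

Section 2 gives background and Section 3 the model. Section 4 states the results, including an example for G3SLS itself. Section 5 revisits the application of EHJS, and Section 6 concludes. Appendix A proves the main results, and Appendix B constructs the networks.

## 2 Background

### 2.1 Multiplex Networks as Instruments

Everything below is conditional on $(X,W_0)$. Write $S=[y,X]$, $\theta=(\beta,\delta^\top)^\top$ and $p=k+1$, so that the social effects in (1.1) are $WS\theta$. EHJS identify $\theta$ from

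$$E[v\mid X,W_0]=0, \tag{2.1}$$

$$WS=W_0S\Pi+U,\qquad E[U\mid W_0y,W_0,X]=0,\qquad \operatorname{rank}\Pi=p, \tag{2.2}$$

together with conditions on $W_0$ and the parameters. G3SLS estimates $\Pi$ by least squares, estimates $\Pi\theta$ by fitting the model on $W_0$ with an estimated optimal instrument, and solves for $\theta$.

Their limit theorem adds that the rows of $U$ are independent of each other and of $v$. This is more restrictive than it looks. Put $e=U\theta+v$. The vector $W_0e$ is a function of $(W_0y,W_0,X)$, so (2.2) makes it orthogonal to $W_0U\theta$. Independence makes $W_0v$ orthogonal to it as well. Hence $E\|W_0U\theta\|^2=0$.

With independent rows, this gives $(U\theta)_j=0$ for every agent $j$ with a link in $W_0$. Those agents' outcomes then follow a linear-in-means model on the exogenous layer alone, with the same errors. It is therefore natural to ask what survives without these independence conditions.

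### 2.2 Some Examples

Suppose the population consists of independent villages of size $m$, with bounded peer averages. One agent then changes the peer averages by $O(m)$ in total, however links form within villages.

Now suppose society adopts whichever of two networks $W^1,W^2$ gives the larger total payoff. Let equilibrium payoffs be $y_i^2/2$, as in the quadratic game of Ballester, Calvó-Armengol and Zenou (2006). When $\beta=0$, the payoff difference contains the term $v^\top(W^1-W^2)X\delta$. If the networks are otherwise nearly tied, the choice depends on how the errors line up with the two first stages. This example only motivates the analysis and is not used in the proofs.

## 3 The Model

Let $Z$ be an $n\times q$ matrix of excluded instruments computed from $(X,W_0)$, with rows $z_i^\top$. The integers $k\ge1$ and $q\ge p$ are fixed. Normalize $Z$ so that $Z^\top[\iota,X]=0$ and $Z^\top Z=nI_q$.

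**Assumption 1.** *The rows of $X$ are uniformly bounded, and $\|z_i\|\le\bar z$. There are $\bar x\in\mathbb R^k$, $r\in(0,1]$ and $c_0>0$ such that, for large $n$ and every $\varsigma\in\{-1,1\}^k$, at least $c_0n$ agents satisfy $\varsigma_l(x_{il}-\bar x_l)\ge r$ for all $l$. These agents are said to have type $\varsigma$.*

For binary covariates, the second part says that every combination has a positive share.

**Assumption 2.** *There are independent random elements $\omega_0,\omega_1,\dots,\omega_n$. The error $v_i$ is a function of $\omega_i$, with $Ev_i=0$, $Ev_i^2=1$ and $Ev_i^4\le\mu$, for a fixed $\mu\ge3$. The pair $(y,W)$ is a function of $(\omega_0,\dots,\omega_n)$, satisfies (1.1), and has $w_{ii}=0$.*

Thus $\omega_0$ is a public signal and $\omega_i$ collects agent $i$'s private shocks. The error variance is known and normalized to one. A *process* is a parameter $\psi=(\alpha,\gamma^\top,\theta^\top)^\top$ together with such a mechanism. Every process satisfies (2.1), but (2.2) is not imposed.

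Let $(W^{(i)},S^{(i)})$ result from replacing $\omega_i$ by an independent copy. The *influence* of a process is

$$\max_{1\le i\le n}\,(E\Delta_i^2)^{1/2},\qquad \Delta_i=\sum_{j=1}^n\big\|(WS)_j-(W^{(i)}S^{(i)})_j\big\|,$$

where the subscript $j$ selects a row.

The realized first stage and the 2SLS estimator are

$$\hat J=n^{-1}Z^\top WS,\qquad \hat\theta=n^{-1}(\hat J^\top\hat J)^{-1}\hat J^\top Z^\top y.$$

Let $\mathbf e_l$ be the $l$th coordinate vector, and put $\hat w=\hat J(\hat J^\top\hat J)^{-1}\mathbf e_1$. The usual standard error of $\hat\beta$ is $\mathrm{se}=\|\hat w\|/\sqrt n$. The unit vector $\hat u=\hat w/\|\hat w\|$ gives the combination of instruments that estimates $\beta$. The $t$-ratio is

$$\tau=\frac{\hat\beta-\beta}{\mathrm{se}}=\hat u^\top s,\qquad s=\frac{Z^\top v}{\sqrt n}. \tag{3.1}$$

If $\hat J$ is rank deficient, set $\mathrm{se}=\infty$ and $\hat\beta=\tau=0$, $\hat u=0$.

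Put $\lambda_0=r/(2p\bar z)$ and fix $\lambda\in(0,\lambda_0)$. The first stage is *strong* if all singular values of $\hat J$ lie in $[\lambda,1/\lambda]$.

## 4 Minimax Estimation and Inference

Fix a level $a\in(0,1/4)$, and define $\kappa_d$ by $\Pr(\chi^2_d>\kappa_d^2)=a$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Along every sequence of processes, $\liminf\Pr(|\tau|\le\kappa_q)\ge1-a$.*

*(b) If influence is $o(\sqrt n)$ and the first stage is strong with probability tending to one, then $\tau\overset{d}{\to}N(0,1)$.*

The next result shows that the rate $\sqrt n$ cannot be improved. It also allows prior knowledge about $\hat u$. Fix a nonempty open parameter set $\Psi$, however small, and a nonempty closed subset $\mathcal U$ of the unit sphere $\mathbb S\subset\mathbb R^q$. Let $\mathcal P_n(b,\mathcal U,\varepsilon)$ consist of the processes such that

- $\psi\in\Psi$ and influence is at most $b$;
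- with probability at least $1-\varepsilon$, the first stage is strong and $\hat u$ is within distance $\varepsilon$ of $\mathcal U$.

For a sequence $b_n$, define

$$R_n(\varepsilon)=\inf_{\tilde\beta}\ \sup_{\mathcal P_n(b_n,\mathcal U,\varepsilon)}E\left[\frac{(\tilde\beta-\beta)^2}{\mathrm{se}^2}\right],$$

where $\tilde\beta$ ranges over all functions of $(y,X,W,W_0)$. Put $\underline R=\lim_{\varepsilon\downarrow0}\liminf_nR_n(\varepsilon)$, and define $\overline R$ with $\limsup$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $b_n\to\infty$.*

*(a) If $b_n/\sqrt n\to0$, then $\underline R=\overline R=1$.*

*(b) If $\liminf b_n/\sqrt n>0$ and $\mathcal U=\mathbb S$, then $\underline R>1$.*

*(c) If $b_n/\sqrt n\to\infty$, then*

$$\underline R=\overline R=E\max_{u\in\mathcal U}(u^\top\xi)^2,\qquad \xi\sim N(0,I_q).$$

*This equals $q$ when $\mathcal U=\mathbb S$.*

*The 2SLS estimator attains the values in (a) and (c). All three lower bounds hold already for i.i.d. normal errors and directed 0–1 networks with at most one link per row.*

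When $\mathcal U=\mathbb S$, estimating one coefficient thus costs the sampling variance of all $q$ moment conditions. Even two possible directions are costly: at an angle $\vartheta$, the value in (c) is $1+(2/\pi)\sin\vartheta$. The set $\mathcal U$ restricts only $\hat u$, and leaves the rest of the first stage free.

Because the errors in the lower bounds are i.i.d. normal, extra instruments and quadratic moments are valid, but they do not help. Nor does overlap between the layers. Suppose the agents split into cliques of $W_0$ whose smallest size diverges, each with a share at least $c_0$ of every type. The construction can then be carried out with every link of $W$ also a link of $W_0$.

### 4.1 Confidence Intervals

One might hope to widen the interval only when the data call for it. The next theorem limits that possibility. Call a sequence of processes *regular* if its errors are i.i.d. normal, $\psi$ converges to a point of $\Psi$, influence is $o(\sqrt n)$, and $\hat J$ converges in probability to a nonrandom matrix with singular values in $(\lambda,1/\lambda)$. Conventional inference is valid along such sequences.

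**Theorem 3.** *Let Assumptions 1 and 2 hold, let $b_n/\sqrt n\to\infty$, fix $\varepsilon>0$ and $\kappa>0$, and write $\mathcal P_n=\mathcal P_n(b_n,\mathbb S,\varepsilon)$.*

*(a) The smallest coverage of $\hat\beta\pm\kappa\,\mathrm{se}$ over $\mathcal P_n$ tends to $\Pr(\chi^2_q\le\kappa^2)$.*

*Now let $I_n$ be any intervals with $\liminf_n\inf_{\mathcal P_n}\Pr(\beta\in I_n)\ge1-a$. Suppose that their lengths satisfy $\liminf_n\Pr(|I_n|\le2\kappa\,\mathrm{se})\ge\phi$ along every regular sequence.*

*(b) If $\phi=1$, then $\kappa\ge\kappa_q$.*

*(c) In general, $\phi\cdot\min\{\Pr(\chi^2_{k+1}>\kappa^2),\,1/4\}\le a$.*

For example, take $k\ge2$. By (c), a uniformly valid 95% interval cannot be guaranteed to be as short as the conventional one more than 20% of the time, even along regular sequences.

| $q$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Sharp 5% critical value $\kappa_q$ | 2.45 | 2.80 | 3.08 | 3.55 | 4.28 |
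| Worst-case size when using 1.96 | 0.15 | 0.28 | 0.43 | 0.70 | 0.95 |

### 4.2 Generalized Three-Stage Least Squares

The theorems above do not impose (2.2). The following example shows that imposing it exactly does not rescue the G3SLS $t$-test.

Let $W_0$ be symmetric and nonnegative, with zero diagonal and row sums at most one. Let the errors be i.i.d. uniform on $[-\sqrt3,\sqrt3]$. For $\pi_0>0$, let $y$ solve $y=\pi_0W_0S\theta+v$. Write $\hat\theta^*$ and $\hat V^*$ for the G3SLS estimate and its estimated asymptotic variance when $W_0$ is used in place of $W$. The standard conclusion for an exogenous network (see Lee, 2003) is taken as a hypothesis:

$$\sqrt n(\hat\theta^*-\pi_0\theta)\overset{d}{\to}N(0,V),\qquad \hat V^*\overset{p}{\to}V,\qquad V\text{ nonsingular}. \tag{4.1}$$

**Proposition 1.** *In this setting, let Assumption 1 hold with $\bar x=0$. Let $\alpha=0$, $\gamma=0$, $0<|\beta|<1$ and $\eta\in(0,1)$. Let $\pi_0$ be small enough, and suppose (4.1) holds. Then there is a nonnegative $W$, with zero diagonal and row sums at most one, for which (1.1), (2.1) and (2.2) hold with $\Pi=\pi_0I_p$, while the G3SLS $t$-ratio $\tau_G$ for the true $\beta$ satisfies*

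$$\liminf\Pr(|\tau_G|>\kappa)\ge(1-\eta)\Pr(\chi^2_{k+1}>\kappa^2)\quad\text{for all }\kappa>0.$$

This does not contradict the limit theorem of EHJS, because their independence conditions on $U$ fail here. It shows that those conditions cannot simply be dropped.

## 5 Application to Publication Outcomes in Economics

EHJS instrument a co-authorship network with an alumni network and use two contextual covariates. Their reported estimates give peer-effect $t$-ratios of 1.44, 1.51, 2.08, 2.39 and 2.36 for 2002–2006. The last three exceed 1.96. None reaches $\kappa_3=2.80$, the least 5% critical value that Proposition 1 leaves open for $k=2$.

This comparison is only illustrative. Their specification has further controls and clustered standard errors, which the results here do not cover. Nothing here shows that influence is large among co-authors.

## 6 Discussion

Under Assumptions 1 and 2, strong instruments from an exogenous layer give root-$n$ estimation whatever the formation rule. The conventional standard error needs more. It is justified uniformly when influence is $o(\sqrt n)$, and no estimator attains it uniformly once influence may reach $\sqrt n$. The threshold concerns classes of processes, so a particular process with large influence can be harmless.

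Three questions remain open: the exact risk when $b_n$ is proportional to $\sqrt n$, the risk when $W$ must be undirected, and the risk over all estimators when (2.2) is imposed.

## Appendix A: Proofs of Main Results

Along every sequence of processes, $E[ss^\top]=I_q$, $E\|s\|^4$ is bounded, and $s\overset{d}{\to}N(0,I_q)$ by Lyapunov's theorem. These facts therefore hold uniformly.

**Proof of Theorem 1.** Part (a) follows from $|\tau|\le\|s\|$.

For (b), compute $\hat J'$ and $\hat u'$ from $\omega_0$ and independent copies of $\omega_1,\dots,\omega_n$. They are independent of $s$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that the mean squared change in a function of independent variables, when all are redrawn, is at most the sum of the mean squared changes when one is redrawn. Redrawing $\omega_i$ changes $\hat J$ by at most $\bar z\Delta_i/n$ in Frobenius norm. Applying the inequality given $\omega_0$, a process with influence at most $b$ satisfies

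$$E\|\hat J-\hat J'\|_F^2\le\bar z^2b^2/n. \tag{A.1}$$

The map $\hat J\mapsto\hat u$ is uniformly continuous on the compact set of strong matrices. Hence $\tau=\hat u'^\top s+o_p(1)$. The vector $\hat u'$ has unit length with probability tending to one. The characteristic function of $s$ converges uniformly on compact sets, so $\hat u'^\top s\overset{d}{\to}N(0,1)$. ∎

**Proof of Theorem 2.**

*Upper bounds.* In case (a), (A.1) gives $E\|\hat u-\hat u'\|^2\le8\varepsilon+o(1)$. Also $E(\hat u'^\top s)^2\le1$ and $|\tau^2-(\hat u'^\top s)^2|\le2\|s\|^2\|\hat u-\hat u'\|$. By Cauchy–Schwarz, $E\tau^2\le1+C\sqrt\varepsilon+o(1)$.

In case (c), $\tau^2\le\max_{\mathcal U}(u^\top s)^2+2\varepsilon\|s\|^2$ outside an event of probability at most $\varepsilon$. That event contributes at most $C\sqrt\varepsilon$ to $E\tau^2$. Uniform integrability gives the bound.

*A general lower bound.* Fix $\psi_0\in\Psi$ and integers $m_n\to\infty$ with $m_n=o(\min\{b_n,\sqrt n\})$. Let $\omega_0=(g_1,\dots,g_p)$ be standard normal, with $g_1$ scalar and the others in $\mathbb R^q$. Put $\sigma=\operatorname{sign}g_1$.

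A *selection* is a $q\times p$ matrix $O(\xi,\omega_0)$ with orthonormal columns $o_1,\dots,o_p$, smooth on an open set of probability one. Write

$$N=o_1^\top\xi,\qquad \xi_\perp=\xi-OO^\top\xi.$$

If $O$ is Lipschitz, put $J=\lambda_0O$. Otherwise fix $\varepsilon'\in(0,\varepsilon)$ and multiply $\lambda_0O$ by a smooth cutoff with values in $[0,1]$ and compact support in that open set. The cutoff can be chosen so that the resulting Lipschitz matrix $J$ equals $\lambda_0O$ with probability at least $1-\varepsilon'$. Apply Lemma B.1 to $J$.

*Claim.* Suppose that $o_1\in\mathcal U$, that $N$ is symmetric given $(O,\xi_\perp)$, and that for each $\varepsilon'$ the bound in Lemma B.1(c) is eventually at most $b_n$. Then $\underline R\ge EN^2$.

To prove this, fix $\eta\in(0,1)$ and $H,\Lambda<\infty$. By Lemma B.1, the processes $P_{n,h}$ with $\|h\|\le H$ eventually belong to $\mathcal P_n(b_n,\mathcal U,\varepsilon)$. For any estimator put $T=\sqrt n(\tilde\beta-\beta_0)$. Its loss is $(T-h_1)^2/(n\,\mathrm{se}^2)$, and $n\,\mathrm{se}^2$ tends to $\lambda_0^{-2}$ on the event $J=\lambda_0O$. Its maximal risk is therefore at least

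$$E\min\{\lambda_0^2(T-h_1)^2,\Lambda\}-\Lambda\varepsilon'-o(1).$$

Here $(O,t,h)$ is distributed as in Lemma B.2, and $T$ is computed from a draw from $K_n(\cdot\mid\lambda_0O,t)$.

By Lemma B.2, this expectation equals $E\min\{(A+\sqrt{1-\eta}\,N)^2,\Lambda\}+o_H(1)$, where $A$ is independent of $N$ given $(O,\xi_\perp)$. The term $o_H(1)$ vanishes as $H\to\infty$, uniformly in $n$ and in the estimator. For real $A$ and $x$,

$$\tfrac12\min\{(A+x)^2,\Lambda\}+\tfrac12\min\{(A-x)^2,\Lambda\}\ge\min\{x^2,\Lambda/2\}.$$

By symmetry, the expectation is thus at least $E\min\{(1-\eta)N^2,\Lambda/2\}-o_H(1)$. Let $n\to\infty$, then $H\to\infty$ and $\varepsilon',\eta\to0$, and finally $\Lambda\to\infty$. This proves the claim.

*Case (a).* Take $O$ constant with $o_1\in\mathcal U$. Influence is $O(m_n)$, and $N$ is standard normal and independent of $\xi_\perp$.

*Case (b).* For $c\in(0,1]$, put $F=c\,\xi_1\xi_2/(1+\xi_1^2+\xi_2^2)$ and

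$$o_1=\frac{\mathbf e_1+F\mathbf e_2}{\sqrt{1+F^2}},\qquad o_2=\frac{\mathbf e_2-F\mathbf e_1}{\sqrt{1+F^2}},\qquad o_l=\mathbf e_l\quad(l\ge3).$$

The Lipschitz constant is $O(c)$, so the influence condition holds for small $c$. Negating $(\xi_1,\xi_2)$ preserves $(O,\xi_\perp)$ and negates $N$. With $w=\xi_2^2/(1+\xi_1^2+\xi_2^2)$ one has $F^2\le c^2w$. Hence

$$N^2=\xi_1^2\,\frac{(1+cw)^2}{1+F^2}>\xi_1^2\quad\text{almost surely},$$

and $EN^2>1$.

*Case (c).* Let $\mathcal U_0\subset\mathcal U$ be finite, with no two elements equal up to sign. Let $u(\xi)$ maximize $|u^\top\xi|$ over $\mathcal U_0$. Obtain $O$ by applying Gram–Schmidt to $u(\xi),\sigma\xi,g_3,\dots,g_p$. Then $\xi_\perp=0$, and negating $(\xi,g_1)$ preserves $O$ and negates $N$. Every fixed Lipschitz constant is permitted, since $b_n/\sqrt n\to\infty$. Thus $\underline R\ge E\max_{\mathcal U_0}(u^\top\xi)^2$. Let $\mathcal U_0$ become dense in $\mathcal U$ up to sign. ∎

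**Proof of Theorem 3.** Keep the preceding notation. For $d\in\{p,q\}$, let a superscript $[d]$ set all coordinates after the $d$th to zero. Obtain $O$ by applying Gram–Schmidt to $\sigma\xi^{[d]},g_2^{[d]},\dots,g_p^{[d]}$. Then $\xi_\perp=\xi-\xi^{[d]}$, and $N=\sigma\|\xi^{[d]}\|$ is independent of $(O,\xi_\perp)$.

For (a), the inequality $|\tau|\le\|s\|$ gives one direction. For the other, take $d=q$ and $h=0$. For a draw from $K_n$ one has $\tau=\hat u^\top t$. On the event $J=\lambda_0O$ this equals $\sqrt{1-\eta}\,N+\sqrt\eta\,o_1^\top\zeta+o_p(1)$. Use Lemma B.1(a) and let $\eta,\varepsilon'\to0$.

For (b) and (c), fix $\kappa'>\kappa$ and put $\tilde I=\sqrt n(I_n-\beta_0)$. Call $\tilde I$ *short* if $|\tilde I|\le2\kappa'/\lambda_0$. Let $\phi_n(O,t)$ be the probability of this event under $K_n(\cdot\mid\lambda_0O,t)$. A constant selection gives a regular sequence. Hence, for every fixed $O$ and $h$,

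$$\liminf_nE\phi_n(O,\lambda_0Oh+\zeta)\ge\phi. \tag{A.2}$$

Return to the random selection, with $h$ uniform as in Lemma B.2. Uniform coverage and Lemma B.1 give $\limsup_n\Pr(h_1\notin\tilde I)\le a$, because $\varepsilon'$ is arbitrary.

Now pass to the second law in Lemma B.2. The target becomes $h_1-\sqrt{1-\eta}\,N/\lambda_0$, and $N$ is independent of $(h,\tilde I)$. Apply Lemma B.3 on the event that $\tilde I$ is short. With $\kappa''=\kappa'/\sqrt{1-\eta}$, this gives

$$a\ge\min\{\Pr(\chi_d^2>\kappa''^2),\,1/4\}\cdot\limsup_nE\phi_n(O,t^\circ)-o_H(1). \tag{A.3}$$

For (b), take $d=q$, so that $t^\circ=\lambda_0Oh+\sqrt\eta\,\zeta$. The density of $\sqrt\eta\,\zeta$ is at most $\eta^{-q/2}$ times that of $\zeta$. Thus (A.2) with $\phi=1$ and dominated convergence give $E\phi_n(O,t^\circ)\to1$. Let $H\to\infty$ in (A.3). Since $a<1/4$, it follows that $\kappa''\ge\kappa_q$.

For (c), take $d=p$. The last $q-p$ coordinates of $t^\circ$ are standard normal and independent of $O$, $h$ and the first $p$ coordinates. The same is true of $\lambda_0Oh+\zeta$. In both vectors the remaining noise lies in the column space of $O$, and it can be absorbed into $h$ as in Lemma B.2. The laws of $(O,t^\circ)$ and $(O,\lambda_0Oh+\zeta)$ are therefore within $o_H(1)$ in total variation. By (A.2) and Fatou's lemma, $\liminf_nE\phi_n(O,t^\circ)\ge\phi-o_H(1)$. Let $H\to\infty$ in (A.3).

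In both cases, finish by letting $\kappa''\downarrow\kappa$. ∎

**Proof of Proposition 1.** Put $w=\hat V^{*-1}(\hat\theta^*-\pi_0\theta)$. Let $\mathcal G$ be the event that $w$ is defined, $w^\top\theta\ne0$, and every type contains two agents with $y_j\ge1$ and two with $y_j\le-1$. This event depends only on $y$. For small $\pi_0$ one has $\|y-v\|_\infty\le1/2$. Together with (4.1), this gives $\Pr(\mathcal G)\to1$. Outside $\mathcal G$, set $W=\pi_0W_0$.

On $\mathcal G$, let $A$ be a $p\times k$ matrix with orthonormal columns orthogonal to $w$. By an independent draw, let $B$ equal $A$, $-A$ or $\eta^{-1}[0,I_k]^\top$, with probabilities $(1-\eta)/2$, $(1-\eta)/2$ and $\eta$. Put

$$\tilde\Pi=\pi_0\big[(\theta-B\delta)/\beta,\ B\big].$$

Then $\tilde\Pi\theta=\pi_0\theta$ and $E[\tilde\Pi\mid y]=\pi_0I_p$.

For small $\pi_0$, every row of $W_0S\tilde\Pi$ lies in $[-r,r]^p$. By the argument in Step 1 of Lemma B.1, this cube lies in the convex hull of the rows of $S$, even after one row is deleted. So some row-stochastic $W$ with zero diagonal satisfies $WS=W_0S\tilde\Pi$. Conditions (1.1), (2.1) and (2.2) follow.

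If $B=\pm A$, then $w^\top\tilde\Pi$ is a nonzero multiple of $\mathbf e_1^\top$. Hence $\tilde\Pi$ is invertible, and the first row of its inverse is proportional to $w^\top$. The first step of G3SLS returns $\tilde\Pi$ with zero residuals. The estimated optimal instrument depends only on the fit on $W_0$. The final estimate is therefore $\tilde\Pi^{-1}\hat\theta^*$, with estimated variance $\tilde\Pi^{-1}\hat V^*\tilde\Pi^{-\top}/n$. It follows that

$$\tau_G^2=\frac{n\{w^\top(\hat\theta^*-\pi_0\theta)\}^2}{w^\top\hat V^*w}=n(\hat\theta^*-\pi_0\theta)^\top\hat V^{*-1}(\hat\theta^*-\pi_0\theta).$$

By (4.1), the right side converges in distribution to $\chi^2_{k+1}$. ∎

## Appendix B: Auxiliary Results

The first lemma realizes a Gaussian regression whose design depends on its own noise as a network model. Matrix norms in it are operator norms.

**Lemma B.1 (Network construction).** *Let Assumption 1 hold. Fix $\psi_0$ and integers $m_n\to\infty$ with $m_n\le\sqrt n$. There are Markov kernels $K_n$, from pairs $(J,t)$ to data $(y,W)$, and a constant $C$ with the following property.*

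*Let $\xi,\zeta\sim N(0,I_q)$ and $\omega_0$ be independent. Let $J=J(\xi,\omega_0)$ be a $q\times p$ matrix with $\|J\|\le\lambda_0$ that is $L$-Lipschitz in $\xi$. For $\eta\in(0,1)$ and $h\in\mathbb R^p$, put*

$$t=Jh+\sqrt{1-\eta}\,\xi+\sqrt\eta\,\zeta.$$

*Then there are processes $P_{n,h}$ with i.i.d. normal errors, 0–1 networks with at most one link per row, $\theta=\theta_0+h/\sqrt n$ and $\psi\to\psi_0$, such that, uniformly for bounded $h$:*

*(a) the law of $(y,W)$ under $P_{n,h}$ is within $o(1)$ in total variation of the law of a draw from $K_n(\cdot\mid J,t)$;*

*(b) for such a draw, $\hat J-J\overset{p}{\to}0$;*

*(c) for large $n$, the influence of $P_{n,h}$ is at most $C(m_n+L\sqrt n)$.*

**Proof.**

*Step 1: Blocks and choice probabilities.* List the agents by type and deal them cyclically into $\lceil n/m_n\rceil$ blocks. Each block has at most $m_n$ agents, and at least $\lfloor c_0m_n/2\rfloor$ of each type. (For the remark on cliques in Section 4, deal within each clique and let $m_n$ be at most the smallest clique size.) In each block, designate $\ell_n=\lfloor\sqrt{m_n}\rfloor$ agents of each type as *leaders*. There are $o(n)$ leaders, and they name no peers.

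For each sign $\varsigma_0$ and type $\varsigma$, a block's *hub* is its first leader of type $\varsigma$ with $\varsigma_0y_j\in[1,2]$. If all $2^p$ hubs exist, the block's non-leaders are *active*, and each will name one hub. All other agents are *inactive* and name nobody. Thus $W^2=0$, and (1.1) has a unique solution given $W$.

Put $\bar S=(0,\bar x^\top)^\top$. The convex hull of the hubs' vectors $S_j-\bar S$ contains $[-r,r]^p$. Indeed, for any $x\in\mathbb R^p$, the hub whose signs match those of $x$ has $x^\top(S_j-\bar S)\ge r\|x\|_1$.

Let $\rho^{l,\pm}$ be the probability vector on the hubs, of least norm, under which $S_j-\bar S$ has mean $\pm r\mathbf e_l$. For an active agent $i$, define

$$\rho_{ij}=\frac1{2p}\sum_{l=1}^p\sum_{\pm}\Big(1\pm\frac pr(J^\top z_i)_l\Big)\rho_j^{l,\pm}.$$

The factors in parentheses lie in $[1/2,3/2]$. So $\rho_{i\cdot}$ is a probability vector whose support does not depend on $J$. On that support, $\log\rho_{ij}$ is $\lambda_0^{-1}$-Lipschitz in $J$. Moreover,

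$$\sum_j\rho_{ij}(S_j-\bar S)=J^\top z_i. \tag{B.1}$$

*Step 2: The kernel.* Let $M_Z=I_n-ZZ^\top/n$. Given $(J,t)$, draw $\nu\sim N(0,I_n)$ and put $\tilde v=Zt/\sqrt n+M_Z\nu$. Outcomes satisfy

$$y=\alpha_0\iota+X\gamma_0+WS\theta_0+\tilde v.$$

This fixes the leaders' outcomes, and so the hubs. Active agents then name hubs independently with probabilities $\rho_{ij}$, which fixes the remaining outcomes. This defines $K_n$. It does not depend on $h$, on $\eta$, or on how $J$ is selected.

*Step 3: The process.* Set $\theta=\theta_0+h/\sqrt n$, $\alpha=\alpha_0-\bar S^\top h/\sqrt n$ and $\gamma=\gamma_0$. Let $\omega_i$ consist of independent standard normals $v_i',v_i''$ and independent standard Gumbel variables $G_{ij}$. Put

$$v=\sqrt{1-\eta}\,v'+\sqrt\eta\,v'',\qquad \xi=Z^\top v'/\sqrt n,\qquad J=J(\xi,\omega_0).$$

The leaders' outcomes follow from (1.1). An active agent $i$ names the hub that maximizes the utility

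$$\log\rho_{ij}-c_{ij}v_i''-\tfrac12c_{ij}^2+G_{ij},\qquad c_{ij}=\frac{(S_j-\bar S-J^\top z_i)^\top h}{\sqrt{n\eta}}. \tag{B.2}$$

For every agent, put $c_i=((WS)_i-\bar S-J^\top z_i)^\top h/\sqrt{n\eta}$ and $f_i=v_i''+c_i$. All the $c_i$ and $c_{ij}$ are bounded in absolute value by some $\bar c=O(n^{-1/2})$. Equation (1.1) becomes

$$y-\alpha_0\iota-X\gamma_0-WS\theta_0=ZJh/\sqrt n+\sqrt{1-\eta}\,v'+\sqrt\eta\,f. \tag{B.3}$$

So the data are a function of $v'$, $\omega_0$, $f$ and the choices.

*Step 4: Proof of (a).* Define a second law $Q$ for these variables. Under $Q$, the pair $(v',\omega_0)$ is as before, $f\sim N(0,I_n)$ is independent of it, and choices are made independently with probabilities $\rho_{ij}$.

Put $\zeta=Z^\top f/\sqrt n$ and $\nu=\sqrt{1-\eta}\,v'+\sqrt\eta\,f$. The right side of (B.3) is $Zt/\sqrt n+M_Z\nu$. Under $Q$, the vector $M_Z\nu$ is independent of $(\xi,\zeta,\omega_0)$. So $Q$ generates a draw from $K_n(\cdot\mid J,t)$.

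Under $Q$, a leader's outcome is $\nu_j$, plus a bounded constant, plus a term that is surely $O(n^{-1/2})$. The $\nu_j$ are i.i.d. standard normal. A block therefore lacks a hub with probability at most $2^p(1-c_*)^{\ell_n}$, for some $c_*>0$. The expected number of inactive agents is $o(n)$.

Now compute the Kullback–Leibler divergence $\mathrm{KL}(Q\,\|\,P_{n,h})$ by the chain rule. Condition first on $(v',\omega_0)$ and then on the leaders' $f_j$. At each stage the agents are independent under both laws. An inactive agent contributes $c_i^2/2$.

For an active agent, let $\varphi$ be the standard normal density and put $\bar\varphi(w)=\sum_j\rho_{ij}\varphi(w+c_{ij})$. By the logit formula, (B.2) selects $j$ given $v_i''=w$ with probability $\rho_{ij}\varphi(w+c_{ij})/\bar\varphi(w)$. So the density of $(j,f_i)$ under $Q$, divided by its density under $P_{n,h}$, is $\bar\varphi(w)/\varphi(w)$ at $w=f_i-c_{ij}$. Under $Q$, this $w$ has density $\bar\varphi$. For large $n$, the contribution is thus

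$$\int\bar\varphi\log\frac{\bar\varphi}{\varphi}\le\int\frac{\bar\varphi^2}{\varphi}-1=\sum_{j,j'}\rho_{ij}\rho_{ij'}\big(e^{c_{ij}c_{ij'}}-1\big)\le\bar c^4.$$

The last step uses $\sum_j\rho_{ij}c_{ij}=0$, from (B.1), and $e^x\le1+x+x^2$ for $|x|\le1$. The total divergence is at most $\bar c^2o(n)+n\bar c^4=o(1)$. Pinsker's inequality gives (a).

*Step 5: Proof of (b).* Since $Z^\top\iota=0$ and $Z^\top Z=nI_q$,

$$\hat J-J=\frac1n\sum_iz_i\big((WS)_i-\bar S-J^\top z_i\big)^\top.$$

The summands are bounded. Under $Q$, the active ones are conditionally independent and have mean zero by (B.1). There are $o_p(n)$ inactive ones.

*Step 6: Proof of (c).* Redraw $\omega_i$, and let $D$ be the norm of the change in $J$. Then $ED^2\le2L^2\bar z^2/n$. At most $m_n$ rows of $WS$ change inside $i$'s block.

Outside that block, the hubs and their outcomes are unchanged. Consider an agent $i'$ there. The difference $c_{i'j}-c_{i'j'}$ does not depend on $J$, and $c_{i'j}^2/2$ changes by $O(D/n)$. For large $n$, every utility difference in (B.2) therefore changes by at most $C_1D$, with $C_1$ independent of $L$, $h$ and $\eta$.

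A switch requires two utilities to lie within $C_1D$ of each other. A difference of independent Gumbel variables has density at most $1/4$, so a switch has probability at most $C_2D$. Given everything except the Gumbel variables outside the block, the switches are independent. The rows of $WS$ are bounded, so

$$E\Delta_i^2\le C_3\big(m_n^2+nED+n^2ED^2\big)\le C^2(m_n+L\sqrt n)^2.\qquad∎$$

**Lemma B.2 (Absorbing noise into the parameter).** *Let $O$ be a selection. Let $h$ be uniform on the ball of radius $H$ in $\mathbb R^p$ and independent of $(\xi,\zeta,\omega_0)$. Put*

$$t=\lambda_0Oh+\sqrt{1-\eta}\,\xi+\sqrt\eta\,\zeta,\qquad t^\circ=\lambda_0Oh+\sqrt{1-\eta}\,\xi_\perp+\sqrt\eta\,\zeta.$$

*As $H\to\infty$, the total variation distance between the laws of $(O,t,h_1)$ and $(O,t^\circ,h_1-\sqrt{1-\eta}\,N/\lambda_0)$ tends to zero.*

**Proof.** Put $\tilde h=h+\sqrt{1-\eta}\,O^\top\xi/\lambda_0$. The first triple is the second with $\tilde h$ in place of $h$. Given $(\xi,\zeta,\omega_0)$, the vector $\tilde h$ is uniform on a fixed translate of the ball. Its total variation distance from $h$ therefore tends to zero. Apply dominated convergence. ∎

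**Lemma B.3 (Recentering does not help).** *Let $N$ be symmetric with $N^2\sim\chi^2_d$ and $d\ge2$. For all real $x$ and $\kappa>0$,*

$$\Pr(|N-x|>\kappa)\ge\min\{\Pr(|N|>\kappa),\,1/4\}.$$

**Proof.** By symmetry and monotonicity in $\kappa$, it suffices to treat $x\ge0$ and $\Pr(|N|>\kappa)\le1/4$. The density $f_d$ of $|N|$ decreases beyond its mode $m=\sqrt{d-1}$. For $0\le w<m$,

$$\log\frac{f_d(m+w)}{f_d(m-w)}=m^2\log\frac{m+w}{m-w}-2mw\ge0.$$

Hence $\Pr(|N|\le m)\le1/2$ and $\kappa>m$.

Shifting $[-\kappa,\kappa]$ by $x$ changes its probability by

$$\Pr(\kappa<N\le\kappa+x)-\Pr(\kappa-x<N\le\kappa).$$

If $x\le\kappa-m$, this is nonpositive because the density decreases. Otherwise the first term is at most $1/8$, and the second is at least $\Pr(m<N\le\kappa)\ge1/8$. ∎
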